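# The Worst-Case Memory of Adaptive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Bendor, Diermeier and Ting (2002) showed that each of four kinds of noise gives aspiration-based adaptation on a finite grid a unique limiting distribution. We ask how long $N$ players can take to reach it. For a fixed rule and noise level, stochastic payoffs and state trembles guarantee convergence within $e^{O(N)}$ periods. Action trembles and the exclusion of extreme propensities guarantee only $e^{O(N^2)}$. Our main result is that this second bound is attained, up to the constant in the exponent. This holds at every noise level and for every two-action rule that leaves propensities unchanged when payoff equals aspiration. In the game we construct, every outcome can be sustained for $e^{cN^2}$ periods by the propensities of all but an arbitrarily small fraction of the players. For the same rules, the worst case is $e^{\Theta(kN)}$ when $k$ outcomes suffice to show every player two different payoffs. We also give an ostracism game in which satisficers with vanishing tremble probability $\varepsilon$ need $\varepsilon^{-\Theta(N^2)}$ periods.

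## 1 Introduction

Agent-based models commonly include a little noise so that their predictions will not depend on where they start. For models with aspirations this matters a great deal, because initial aspirations are rarely observed. Bendor, Diermeier and Ting (2002), henceforth BDT, proved that without noise any outcome can be made stable by a suitable choice of aspirations. Their Theorem 5 removes this "folk theorem": each of four kinds of noise yields a unique limiting distribution. It gives no rate of convergence.

It is well known that convergence can be slow (Ellison 1993, 2000; Ellison, Fudenberg and Imhof 2016). In the standard mutation model of Kandori, Mailath and Rob (1993), however, the delay has a simple ceiling. If all $N$ players mutate at once, the past is erased. Hence the waiting time is $e^{O(N)}$ at a fixed mutation rate, and $O(\varepsilon^{-N})$ as the rate $\varepsilon$ vanishes.

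In this paper we show that BDT's adaptive agents break this ceiling, and we find the one that replaces it. Under action trembles, the worst-case exponent is quadratic in $N$ in both regimes. At fixed noise this holds for every two-action rule that does not respond to ties between payoff and aspiration. For vanishing noise we prove it for a satisficing rule. Under stochastic payoffs or state trembles of a fixed size the exponent is linear. So BDT's four remedies are not interchangeable.

We know of no earlier worst-case rate for this class of processes. The closest work on aspirations (Karandikar et al. 1998; Chasparis, Arapostathis and Shamma 2013) describes the limiting distribution itself. Auletta et al. (2012) obtain quadratic exponents for logit dynamics on a clique, but there the probability of an individual mistake can be exponentially small in $N$. Ours is constant. The lower bounds of Hart and Mansour (2010) and Anagnostides et al. (2026) concern the time to reach Nash equilibrium rather than the time to forget.

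Our construction borrows the idea of building a reliable memory from unreliable parts (von Neumann 1956; Taylor 1968; Gács 1986). It also uses superimposed codes (Kautz and Singleton 1964) and bounded time-stamps (Israeli and Li 1993). Here the parts cannot be designed. They are arbitrary learners, and all we may choose is a stage game, which has no memory of its own.

## 2 The Speed of Adaptation: Two Upper Bounds

We use BDT's stochastic model. There are $N$ players who repeat a finite stage game, and an *outcome* is a profile of actions. A player's state consists of a propensity vector $p$ and an aspiration $a$, each drawn from a finite set. There are $K\ge2$ aspiration levels, and every payoff is one of them.

Propensities range from $\underline p$ to $\overline p>\underline p$. With $m$ actions they satisfy $\overline p+(m-1)\underline p=1$, so only one vector gives a specified action maximal propensity. Let $L$ be the largest number of values taken by the propensity for a single action.

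**Adjustment.** In each period a player is *alert* or *inert* with respect to each of her two variables. The four combinations have fixed positive probabilities and are drawn independently of everything else. An inert variable does not move. After action $\alpha$ yields payoff $\pi$, alert variables obey BDT's axioms:

- **A4.** If $\pi\ge a$, then $p(\alpha)$ does not fall. If $\pi>a$, it rises unless it equals $\overline p$.
- **A5, A6.** If $\pi<a$, then $p(\alpha)$ falls, or stays at $\underline p$. Each other action has a positive chance of having positive propensity afterwards.
- **A3, A7, A8.** If $\pi=a$, the aspiration is unchanged. Otherwise it moves strictly toward $\pi$ without passing it.

A *rule* specifies these transition probabilities as a function of the player's own state, action and payoff. Players randomize independently. Except in Section 4 they all use one rule, which does not depend on $N$.

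**Noise.** A rule is *trembling* if it has one of BDT's first two kinds of noise. Either the chosen action is replaced, with probability $\varepsilon\in(0,1)$, by a draw from a fixed totally mixed distribution, or $\underline p>0$. For such a rule, let $\rho>0$ be the smallest probability of an action times the smallest probability of an alertness combination.

BDT's third kind is *stochastic payoffs*: every outcome gives every player a nondegenerate payoff distribution, sampled independently. The fourth is *state trembles*: with a fixed probability in $(0,1)$ a player's state moves to a random neighbor on her connected grid, every neighbor being possible.

**Definition 1** *A rule is **neutral** if propensities do not change when $\pi=a$. It **reinforces ties** if the strict part of A4 also applies when $\pi=a$.*

The axioms allow both. Neutrality results whenever the stimulus is proportional to $\pi-a$, as in Macy and Flache (2002).

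**Definition 2** *A game with deterministic payoffs is **admissible** if at some outcome no player receives her lowest payoff. Its **exposure number** is the size of the smallest set of outcomes on which no player's payoff is constant.*

Admissibility is BDT's hypothesis for trembling rules. It implies that the exposure number lies between $2$ and $N+1$.

We measure memory by the mixing time $t_{\rm mix}$. This is the first period at which, from every initial state, the law of the process is within total variation distance $1/4$ of its limit.

**Theorem 1**

1. *Under a trembling rule, an admissible game with exposure number at most $k$ has*
$$t_{\rm mix}\le 3k(K+L)\,\rho^{-(K+L)kN}.$$
2. *Suppose that payoffs are stochastic and each possible realization has probability at least $\eta>0$, or that states tremble, or that the rule is trembling and reinforces ties. Then $t_{\rm mix}\le e^{CN}$, where $C$ depends only on the rule and the noise.*

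(All proofs are in the appendix.)

Part 1 is BDT's reachability argument with the probabilities counted. That argument resets the players one at a time while everyone else happens to be inert, which can cost $e^{O(N^2)}$. One might expect a better argument to reset everyone together. We show next that, for neutral rules, none can.

## 3 Fixed Noise – A Folk Theorem

**Theorem 2** *Fix any neutral, trembling, two-action rule and any $\delta\in(0,1/2)$. There is a $c>0$ such that, for every sufficiently large $N$, some admissible $N$-player game with two payoff values has the following property. For every outcome $o$ there is an initial state from which, with probability at least $1-e^{-cN^2}$, in every period $t\le e^{cN^2}$ at least $(1-\delta)N$ players put maximal propensity on their action in $o$.*

A single game serves for all $2^N$ outcomes, and only the initial state changes. The noise need not be small: players may act at random 99 percent of the time. The process has just $(KL)^N$ states, and every outcome has probability at least $\rho^N$ in every period. Thus each outcome recurs a vast number of times before the initial state is forgotten.

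The idea is as follows. Most players are *citizens*, who receive a constant payoff unless they are fined. A citizen accustomed to this payoff learns nothing from his own trembles. A fine unsettles him, after which he may end up favoring either action. So fines can repair a convention when they fall on deviants, and can damage it when they fall on conformists.

The stage game cannot tell a deviant from a conformist who has just trembled. That takes many observations. We therefore use the remaining players, the *clerks*, to keep records in their propensities. They watch each citizen for $N$ periods, and at most one citizen is fined at a time. Each wrongful fine requires an accident of probability $e^{-\Omega(N)}$. Overturning the convention requires on the order of $N$ such accidents before the damage is repaired.

Varying the number of citizens shows that part 1 of Theorem 1 has the right order for every exposure number.

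**Theorem 3** *Fix any neutral, trembling, two-action rule. There are $c,C>0$ such that, for all sufficiently large $N$ and all $2\le k\le N+1$, the largest mixing time among admissible $N$-player games with exposure number at most $k$ lies between $e^{ckN}$ and $e^{CkN}$.*

BDT attribute the success of their remedies to players being confronted with new experiences. Theorem 3 quantifies this for trembles. In the worst case, each additional outcome needed to expose everyone multiplies the delay by a factor exponential in $N$.

By part 2 of Theorem 1, neutrality cannot simply be dropped from these results. The same part shows that adding any fixed amount of payoff noise to the game of Theorem 2 cuts its mixing time to $e^{O(N)}$. This smaller bound is also of the right order, even when several kinds of noise act together.

**Proposition 1** *Fix any neutral, trembling, two-action rule. There are $c,\eta_0>0$ such that, for all sufficiently large $N$, some admissible game with two payoff values and exposure number $2$ has $t_{\rm mix}\ge e^{cN}$. The bound still holds if payoffs are independently switched to the other value, and states tremble, each with probability at most $\eta_0$.*

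## 4 Vanishing Noise – Ostracism

BDT also suggest fixing the game and letting the tremble probability vanish. Here a much simpler game exhibits the quadratic exponent.

A *satisficer* has an intended action and an aspiration in $\{0,1\}$. With probability $\varepsilon$ she plays a uniformly random action, and otherwise the intended one. Two independent fair coins decide her alertness. An alert aspiration becomes the current payoff. An alert intention switches to the action just played if $\pi>a$, switches to a uniformly random action other than the one just played if $\pi<a$, and is unchanged if $\pi=a$. This rule satisfies the axioms with $K=L=2$.

The *ostracism game* has $N=4b-1$ players in three roles.

- There are $2b-1$ *citizens*, who choose 0 or 1. The *suspect* is the lowest-numbered citizen in the minority, or citizen 1 if they all agree.
- There are $b$ *inspectors*, each of whom names a citizen.
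- Each inspector has her own *auditor*, who audits or rests.

Everyone receives 1, with three exceptions who receive 0. The first is an auditor who audits. The second is an audited inspector who does not name the suspect. The third is a citizen named by all inspectors in a period when all auditors audit.

**Theorem 4** *Let $b\ge3$ and let satisficers play the ostracism game. There are $c_N,C_N>0$ such that, for all sufficiently small $\varepsilon$,*
$$c_N\,\varepsilon^{-(N-7)^2/16}\le t_{\rm mix}\le C_N\,\varepsilon^{-4N(N+1)}.$$

Punishing an innocent citizen while a deviant is at large takes about $b$ more trembles than punishing the deviant. Reversing the majority takes about $b$ such miscarriages.

## 5 Conclusions

BDT's uniqueness theorem admits a general rate of $e^{O(N^2)}$, and for neutral two-action rules with noisy actions no better order is possible. An analyst who wants the smaller guarantee $e^{O(N)}$ can obtain it by perturbing payoffs or states, or by reinforcing ties.

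These are worst-case statements. Our games are built for the purpose, and the quadratic bounds rely on payoffs that exactly meet aspirations. We have not determined the best constants in the exponents, nor which familiar games converge quickly.

## Appendix

Periods are numbered from 0. We use the Chernoff–Hoeffding and Azuma inequalities freely. All lower bounds on $t_{\rm mix}$ use the following observation: if the laws at time $t$ from two initial states give probability above $3/4$ to disjoint events, then $t_{\rm mix}>t$.

### Proof of Theorem 1

**Lemma 1 (Doeblin)** *If one state is reached from every state in exactly $s$ periods with probability at least $\omega>0$, then the limiting distribution is unique and $t_{\rm mix}\le3s/\omega$.*

Proof: Any two copies of the chain can be coupled to meet with probability at least $\omega$ in each block of $s$ periods. Their distance after $j$ blocks is at most $(1-\omega)^j$. QED.

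**Proof of (1).** Take at most $k$ outcomes on which no payoff is constant. Among them, assign each player a *low* and a *high* outcome, the latter paying her strictly more.

Play each outcome for $K$ periods. Let the players for whom it is low be alert in aspiration only, and let everyone else be inert. Each aspiration ends at the player's low payoff. Then play each outcome for $L$ periods, with the players for whom it is high alert in propensity only and everyone else inert. By A4 each player ends with maximal propensity on her action in her high outcome.

The final state does not depend on the initial one. The sequence lasts at most $k(K+L)$ periods, each of conditional probability at least $\rho^N$. Apply Lemma 1. The proof also covers players with different rules, using the worst values of $K$, $L$ and $\rho$. QED.

**Proof of (2).** By Lemma 1 it suffices to reach a fixed state in a bounded number of periods, through events whose probability per player and period is bounded below.

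For stochastic payoffs, fix an outcome $o^*$. Given the initial state, let $o$ be an outcome in which every action has positive propensity. Use the following four steps, with all unmentioned variables inert.

1. Play $o$ for $K$ periods, with highest realizations and alert aspirations.
2. Play $o$ once with lowest realizations. Everyone is dissatisfied. Using A6, let each player with $o_i\ne o_i^*$ acquire positive propensity on $o_i^*$.
3. Play $o^*$ for $K$ periods, with lowest realizations and alert aspirations.
4. Play $o^*$ for $L$ periods, with highest realizations and alert propensities.

The final state is determined by $o^*$. The probabilities are bounded below because a rule has finitely many transition probabilities.

With state trembles, let each player be inert, tremble along a shortest path to a fixed grid point, and wait there. With reinforced ties, play a fixed outcome for $K$ periods with only aspirations alert, then for $L$ periods with only propensities alert. QED.

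### Proof of Theorem 2

Call the actions 0 and 1. Label the lowest and highest aspirations 0 and 1; these will be the only payoffs. Number the propensity *levels* $1,\dots,L$, so that action 1 is played with probabilities
$$0<q_1<\dots<q_L<1.$$
Let $g$ be the smallest gap between these numbers.

A player is *pushed up* in a period if her payoff equals her action, and *pushed down* if it equals one minus her action. She is *ready to rise* if her propensity is alert and she plays 0 when $a>0$, or 1 when $a=0$. She is *ready to fall* under the same condition with the actions exchanged. Given the current state, each kind of readiness has probability at least $\rho$, independently across players. Neither depends on the current payoffs.

**Lemma 2** *The level of a player who is pushed up does not fall. If she is also ready to rise, it rises unless it is $L$. The symmetric statements hold for pushing down.*

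Proof: Action 1 pays $1\ge a$, so A4 applies, strictly when $a=0$. Action 0 pays 0, so A5 applies if $a>0$ and neutrality applies if $a=0$. QED.

We next show that $B$ players, the clerks, can store information. In a period when they all take the same action, all are pushed down. In any other period, the push each receives is determined by their current actions and by an element $z$ of a set $Z$. We then say that $z$ is *written*. It may depend on the whole current outcome.

**Lemma 3** *There are $R,\kappa_1,c_1>0$, depending only on the rule, such that the following holds for large $B$ and $|Z|\le e^{\kappa_1B}$. One can define the writing procedure, a **reading** in $Z$ that depends only on the clerks' current actions, and a class of **good** periods, so that:*

*(i) The clerks are not unanimous in a good period. If $t$ and $t+1$ are good, the reading at $t+1$ is the element written at $t$.*

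*(ii) Whether $t$ is good is determined by the end of period $t$. For $t\ge R$, given any history before period $t-R$, period $t$ is bad with probability at most $e^{-c_1B}$.*

Proof: Put $\beta=\rho g/16$. Choose an integer $R$ with $\Pr(\mathrm{Bin}(R,\rho)<L)\le\beta/4$, and put $\theta=\beta/(8R)$.

A *message* consists of an element of $Z$, a *label* in $\{1,\dots,R^2+R+1\}$, and a *list* of at most $R$ labels. There are $O(|Z|)$ messages. Give each message $\mu$ a set $S_\mu$ of clerks such that
$$|S_\mu|\ge\theta B/2,\qquad |S_\mu\cap S_\nu|\le2\theta^2B\le4\theta|S_\mu|\quad(\nu\ne\mu).\tag{1}$$
Such sets exist for small $\kappa_1$. Indeed, if each clerk joins each set independently with probability $\theta$, each requirement fails with probability at most $e^{-\theta^2B/8}$.

Let $\sigma_\mu(t)$ be the average over $S_\mu$ of the probability of playing 1 at $t$, minus $q_1$. Let $\hat\sigma_\mu(t)$ be the fraction of $S_\mu$ that actually plays 1, minus $q_1$. Call $\mu$ *visible* if $\hat\sigma_\mu\ge3\beta$, and *bright* if $\hat\sigma_\mu\ge7\beta$.

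*Reading.* If exactly one bright message lists the labels of all other bright messages, read its element. Otherwise read a fixed default.

*Writing $z$.* If at most $R$ messages are visible, take their labels as the new list. Take as the new label the least one that appears neither as the label nor in the list of a visible message. At most $R^2+R$ labels are excluded, so one is available. If more than $R$ messages are visible, use a fixed label and list. Together with $z$ this gives a message $\mu$. Push $S_\mu$ up and all other clerks down.

Call $t$ good if $t\ge R$, the clerks are not unanimous, and for every $\mu$:

- (a) $|\hat\sigma_\mu(t)-\sigma_\mu(t)|\le\beta$;
- (b) at least a fraction $\rho/2$ of $S_\mu$ is ready to rise at $t$;
- (c) at most a fraction $\beta/2$ of $S_\mu$ was ready to fall in fewer than $L$ of the periods $t-R,\dots,t-1$.

For each kind of readiness, the indicators over clerks and periods dominate independent Bernoulli($\rho$) variables. So for a given $\mu$ each condition fails with probability $e^{-\Omega(B)}$, at a rate independent of $\kappa_1$. Unanimity also has probability $e^{-\Omega(B)}$. A union bound proves (ii) when $\kappa_1$ is small.

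For (i), let $t$ be good and suppose $\nu$ was not written in the preceding $R$ periods. By (1), at most a fraction $4R\theta=\beta/2$ of $S_\nu$ was pushed up in those periods. By (c) and Lemma 2, all the other members, except for a further fraction $\beta/2$ of $S_\nu$, are at level 1. Hence $\sigma_\nu(t)\le\beta$, and $\nu$ is not visible. Thus at most $R$ messages are visible at $t$.

Let $\mu$ be written at $t$, and let $t+1$ also be good. By (b), $\sigma_\mu(t+1)\ge\rho g/2=8\beta$, so $\mu$ is bright at $t+1$. Any other bright message $\nu$ has $\sigma_\nu(t+1)\ge6\beta$. Only clerks in $S_\mu$ can have risen, so
$$\sigma_\nu(t)\ge6\beta-4\theta\ge5\beta,$$
and $\nu$ was visible at $t$. Therefore $\mu$ lists the label of $\nu$, while $\nu$ does not list the label of $\mu$. The reading selects $\mu$. QED.

The other $n=N-B$ players are citizens. A citizen receives 1 unless he is *fined*, when he receives 0. Given $w\in\{0,1\}^n$, citizen $i$ is *in place* if he has aspiration 1 and maximal propensity on $w_i$. By neutrality he stays in place until he is fined.

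**Lemma 4** *Fix $\gamma\in(0,1)$. There are $\kappa\in(0,1/2]$, $c>0$ and an integer $r_0$ such that the following holds for large $N$. Let $B\ge\gamma N$, $h\le\kappa N$ and $r_0\le r\le n$. Let $H$ be an $h\times n$ matrix over $\mathbb F_2$ whose kernel contains no nonzero word of weight at most $4r$.*

*Then there is an admissible game, with exposure number at most $n+1$, that has this property for every $w\in\ker H$. If all citizens start in place, then with probability at least $1-e^{-crN}$ at most $2r$ are out of place in every period $t\le e^{crN}$.*

Proof:

**Step 1: the game.** Consider an automaton that stores a clock, a count in $\{0,\dots,N\}$, a vector in $\mathbb F_2^h$, and a flag naming at most one citizen. The clock advances modulo $T=N+nN+1+L+K$. Starting at clock 0, a cycle has four phases.

1. Wait $N$ periods, clearing the count, vector and flag.
2. For each citizen $i$ in turn, count his plays of 1 over $N$ periods. Estimate his level by the $q_\ell$ nearest to the observed frequency. If the estimate is $L$, add column $i$ of $H$ to the vector. If it is neither 1 nor $L$, flag $i$.
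3. In one period, fine the flagged citizen. If there is none, and the vector equals $He$ for a nonzero $e$ of weight at most $2r$, fine the first citizen in the support of $e$. Such an $e$ is unique. Otherwise fine nobody.
4. Wait $L+K$ periods.

Counts are capped at $N$, so transitions are defined from every state. The state set $Z$ has at most $2^hN^{O(1)}$ elements. Lemma 3 therefore applies if $\kappa\le\kappa_1\gamma/2$.

When the clerks are not unanimous, read a state of the automaton, impose the fine it prescribes, and write its successor given the citizens' current actions. When they are unanimous, push them all down, and fine a citizen exactly when he is the only citizen playing 1. All payoffs are functions of the current outcome, and at most one citizen is fined per period.

The all-zero outcome pays everyone 1. The outcome in which exactly the clerks and citizen $i$ play 1 pays each of them 0. So the game is admissible, with exposure number at most $n+1$.

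**Step 2: attempts.** Divide time into windows of $JT$ periods, where $J=N^2$, and fix one window. Let $s_1$ be the first period, from the start of the window, whose reading has clock 0. Let $s_{j+1}$ be the first such period at or after $s_j+T$. *Attempt* $j$ consists of the $T$ periods starting at $s_j$. It is *complete* if they are all good and lie in the window. By Lemma 3 a complete attempt carries out one cycle correctly.

An attempt starting at $s$ is *accurate* if both of the following hold.

- Every citizen's aspiration is alert at least $K$ times in periods $s+1,\dots,s+N-1$.
- In the $N$ periods during which a cycle begun at $s$ would watch citizen $i$, his number of plays of 1 differs from the sum of its conditional probabilities by less than $gN/2$. This holds for every $i$.

Given the history through $s$, an attempt is inaccurate with probability at most $e^{-c_2N}$ for some $c_2>0$, by Hoeffding's and Azuma's inequalities.

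Now consider the citizen $i$ whom an uninterrupted cycle begun at $s$ would fine, given the citizens' actual actions. The attempt is *lucky* if there is no such citizen, or if he behaves as follows. His aspiration is alert in phase 3. For the next $L$ periods he plays $w_i$, with only his propensity alert. For the last $K$ periods only his aspiration is alert. His identity is fixed before phase 3, so the conditional probability of luck is at least $\rho^{K+L+1}$.

Attempts that never start count as incomplete, accurate and lucky.

**Step 3: typical windows.** Let $F$ be the number of bad periods in the window. Call the window *typical* if $F+1\le r/8$ and, among the first $J$ attempts, at most $r/2$ are inaccurate and more than $3r$ are lucky.

Take $r_0=16(R+1)$. If $F+1>r/8$, there are at least $r/16$ bad periods with $t\ge R$. Some $j=\lceil r/(16(R+1))\rceil$ of them are then more than $R$ apart from one another. By Lemma 3(ii), this has probability at most $(JTe^{-c_1B})^j$.

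Attempts begin at stopping times and do not overlap. So the accuracy requirement fails with probability at most $(Je^{-c_2N})^{r/2}$. The luck requirement fails with probability at most
$$\Pr\big(\mathrm{Bin}(N^2,\rho^{K+L+1})\le3N\big)=e^{-\Omega(N^2)}.$$
Since $JT$ is polynomial in $N$, a window is atypical with probability at most $e^{-3crN}$ for a suitable $c>0$. Hence, with probability at least $1-e^{-crN}$, all windows that begin by period $e^{crN}$ are typical.

**Step 4: counting fines.** The good periods of a window form at most $F+1$ runs. Within a run the clock advances correctly. Suppose a run starts at $u$ and first shows clock 0 at $v<u+T$. Any attempt begun before $u$ is over before $v+T$, as is one begun at $v$. So $v+T,v+2T,\dots$ start attempts for as long as the run lasts.

Complete attempts therefore cover each run except for an initial piece shorter than $2T$ and a final piece shorter than $T$. These pieces contain at most three fines. Counting the bad periods as well, at most $4(F+1)$ fines occur outside complete attempts, and at least $J-4(F+1)$ of the first $J$ attempts are complete.

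In a typical window, then, at most $r$ fines occur outside complete, accurate attempts. Moreover, more than $2r$ attempts are complete, accurate and lucky.

**Step 5: repair.** Consider a complete, accurate attempt that begins with at most $2r$ citizens out of place. After phase 1 all citizens have aspiration 1. Their levels therefore stay constant during phase 2 and are estimated correctly. A flagged citizen is out of place. If nobody is flagged, the levels define a word $w+e$, where $e$ marks the citizens out of place, and the stored vector is $H(w+e)=He$. So the attempt fines a citizen who is out of place if there is one, and otherwise fines nobody.

If the attempt is also lucky, it puts the fined citizen in place. The fine lowers his aspiration below 1. The next $L$ periods give $w_i$ maximal propensity, and the last $K$ restore his aspiration.

Suppose a typical window begins with at most $r$ citizens out of place. By induction over its periods, only the at most $r$ exceptional fines of Step 4 can displace anyone. So the number out of place never exceeds $2r$, and at most $2r$ returns to place occur. One of the complete, accurate and lucky attempts must therefore find everyone in place. The window then ends with at most $r$ out of place. Induction over windows completes the proof. QED.

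We now prove the theorem. Apply Lemma 4 with $\gamma=\delta/3$ and
$$B=\lceil\delta N/3\rceil,\qquad h=\lfloor\min(\kappa,\delta/4)N\rfloor,\qquad r=\lfloor\zeta N\rfloor.$$
Choose $\zeta\in(0,\delta/8]$ so small that $\sum_{j\le4r}\binom nj<2^h$ for large $N$. A uniformly random $H$ annihilates a given nonzero word with probability $2^{-h}$, so a suitable $H$ exists. (This is the Gilbert–Varshamov argument.)

Let $v$ be the citizens' part of $o$. The vector $Hv$ is a sum of at most $h$ columns of $H$, so some $w\in\ker H$ differs from $v$ in at most $h$ positions. Start the citizens in place for $w$. With the probability and for the time given by Lemma 4, at most $B+h+2r\le\delta N$ players fail to put maximal propensity on their action in $o$. Since $r$ is proportional to $N$, the theorem follows. QED.

### Proof of Theorem 3

The upper bound is part 1 of Theorem 1. For the lower bound, take the constants of Lemma 4 with $\gamma=1/2$. If $k\le5r_0$, use Proposition 1, which is proved next.

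Otherwise put $n=\min(k-1,\lfloor\kappa N\rfloor)$ and $r=\lfloor n/5\rfloor$. For large $N$ we have $r\ge r_0$, and $r$ is at least a constant multiple of $k$. Let $H$ have $n-1$ rows and kernel consisting of the two constant words. Because $n>4r$, no state has all but $2r$ citizens in place for both words. Lemma 4 applied to the two initial states gives $t_{\rm mix}\ge e^{crN}$. QED.

### Proof of Proposition 1

Push everyone up if the fraction playing 1 lies in $[(q_1+q_L)/2,\,1)$, and push everyone down otherwise. The all-zero outcome pays everyone 1, and the all-one outcome pays everyone 0. So the game is admissible, with exposure number 2.

Start everyone at level $L$. Compare the process with one in which everyone is always pushed up, subject to the same extra noise. In the comparison process the players are independent. By Lemma 2, for any $R'$, a player is below level $L$ at any given time with probability at most
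$$2R'\eta_0+\Pr(\mathrm{Bin}(R',\rho)<L).$$
Choose $R'$, and then $\eta_0$, to make this at most $(q_L-q_1)/4$.

By Hoeffding's inequality, the fraction playing 1 then leaves the interval with probability $e^{-\Omega(N)}$ per period. The two processes agree until it does. So, with probability tending to 1, most players are at level $L$ in period $\lfloor e^{cN}\rfloor$ for a small $c>0$. The same argument with pushing down shows that, starting from level 1, most players are then at level 1. QED.

### Proof of Theorem 4

Everyone receives 1 when all auditors rest, and every player can receive 0. So the game is admissible. The upper bound follows from part 1 of Theorem 1, with $K=L=2$, $k\le N+1$ and $\rho\ge\varepsilon/(4N)$.

For the lower bound, start the auditors intending to rest. They never change that intention, so audits are independent events of probability $\varepsilon/2$. Call a period in which all auditors audit a *trial*.

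Start every citizen with intention 0 and aspiration 1. Let $D_j$ be the number of citizens not in that state just after trial $j$, with $D_0=0$. This number cannot rise between trials, and it rises by at most one at a trial.

**Lemma 5** *For small $\varepsilon$, given any history through trial $j$ with $2\le D_j\le b-1$,*
$$\Pr(D_{j+1}>D_j)\le\varepsilon^{b-2},\qquad\Pr(D_{j+1}<D_j)\ge1/5.$$

Proof: Put $\lambda=\log(1/\varepsilon)$ and $\tau=\lceil\lambda^2/\varepsilon\rceil$. Call a probability *negligible* if it vanishes faster than every power of $\varepsilon$. Except with probability at most $2\tau(\varepsilon/2)^b$, at least $2\tau$ periods separate the two trials. Condition on such a date for the next trial.

Until then the citizens all receive 1, so they evolve independently of the other players. Except with negligible probability, all have aspiration 1 after $\tau$ periods, and their intentions then stay fixed. Let $D'\le D_j$ of them intend 1, and let $i^*$ be the suspect when nobody trembles. If $D'\ge1$, then $i^*$ intends 1.

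Among the last $\tau$ periods before the trial, call one *disturbed* if some citizen trembles. The expected number is $O(\lambda^2)$, and there are at most $\lambda^3$ except with negligible probability. Condition on such a sequence of citizens' actions, and on the inspectors' states at the start of these periods.

The audits in these periods are conditioned to produce no trial. Remove that conditioning, keeping the citizens' actions fixed. The true probability of any event is at most $(1-(\varepsilon/2)^b)^{-\tau}\le2$ times its probability in this modified process, in which the inspectors are independent.

In any two consecutive undisturbed periods, an inspector reaches intention $i^*$ and aspiration 1 with probability $\Omega(\varepsilon)$. In the first period, let her be unaudited with alert aspiration. If she does not then intend $i^*$, let her be audited in the second, play her intention, be alert in intention only, and switch to $i^*$. There are at least $\tau/3$ disjoint pairs of undisturbed periods, so the probability that she never reaches this state is negligible.

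Once there, she names $i^*$ at the trial unless she is audited in a disturbed period, is audited while trembling, or trembles at the trial. Her total probability of failing to name $i^*$ is therefore at most
$$\varepsilon\lambda^3/2+\tau\varepsilon^2/2+\varepsilon+\text{negligible}\le\varepsilon\lambda^3 .$$
In the true process, then, no inspector names $i^*$ with probability at most $2(\varepsilon\lambda^3)^b$, and all of them name $i^*$ with probability tending to 1.

If $D'=0$, then $D_{j+1}\le1<D_j$. If $D'\ge1$ and some inspector names $i^*$, no other citizen can be punished, so $D_{j+1}\le D'$. Adding the exceptional probabilities bounds the chance of a rise by $O(\varepsilon^{b-1}\lambda^2)\le\varepsilon^{b-2}$.

Finally, suppose $D'\ge1$ and all inspectors name $i^*$. With probability at least $(1-\varepsilon)/4$ he plays 1 and is alert in intention only. He then returns to intention 0 and aspiration 1, so $D_{j+1}<D_j$. QED.

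Put $y=\varepsilon^{-(b-2)}/10$, which is at least 2 for small $\varepsilon$. When $2\le D_j\le b-1$, Lemma 5 gives
$$E\big[y^{D_{j+1}-D_j}\mid\text{history}\big]\le1+\varepsilon^{b-2}y-\tfrac15(1-1/y)\le1 .$$
When $D_j\le1$, we have $y^{D_{j+1}}\le y^2$. Stopping the sequence when it reaches $b$, we obtain $E[y^{D_j}]\le1+jy^2$.

There are at most $t$ trials in $t$ periods. So for $t\le y^{b-2}/10$, the probability of reaching $b$ by time $t$ is at most
$$(1+ty^2)/y^b\le\tfrac18+\tfrac1{10}<\tfrac14 .$$
Thus, with probability above $3/4$, a majority of citizens intends 0 at time $t$. The same holds with 0 and 1 exchanged. Hence
$$t_{\rm mix}\ge10^{-(b-1)}\varepsilon^{-(b-2)^2},$$
and $(b-2)^2=(N-7)^2/16$. QED.
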